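\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\ep}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\tP}{\widetilde P}
\newcommand{\sumn}{\sum_{j=1}^n}

\begin{document}
\title{Rates of convergence in the uniform free central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how closely the free empirical process can be coupled with its semicircular limit, uniformly over a class of centered functions. For every class bounded in $L^p$, $2\le p\le\infty$, we estimate the $L^p$-norm of the coupling error from both sides by widths of the class, which extend the Lindeberg ratio. The constants are absolute and the summands need not be identically distributed. For identically distributed summands, it follows that a uniformly bounded class satisfies the uniform free central limit theorem in operator norm if and only if it is totally bounded in $L^2$, and that, for $0<\alpha<1/2$, the error is $O(n^{-\alpha})$ if and only if the widths are. Under the uniform distribution, the exact rate is $(\log n/n)^{1/2}$ for the distribution function on $[0,1]$ and $n^{-1/(2d)}$ for the convex subsets of $[0,1]^d$, $d\ge2$. The latter is also the worst-case rate for classes of Vapnik--Chervonenkis dimension $d\ge2$.
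\end{abstract}

\section{Introduction}

A large part of classical probability theory concerns central limit theorems that hold uniformly over a class of functions. By Dudley and Philipp \cite{DP}, such a theorem amounts to a coupling under which the empirical process and its Gaussian limit are uniformly close, so the coupling error is the natural measure of the rate of convergence. The class has to be small in the sense of metric entropy \cite{Du}. Sharp or nearly sharp rates are known for special classes \cite{KMT,Be,Mas,Rio}, the best known being the rate $\log n/\sqrt n$ of Koml\'os, Major and Tusn\'ady for distribution functions. In free probability theory, the finite-dimensional marginals of the empirical process converge to semicircular families \cite{V85,Sp90}. This paper asks over which classes that convergence is uniform, and how fast it is.

For a single function, rates in the Kolmogorov distance are due to Kargin \cite{Ka}, Chistyakov and G\"otze \cite{CG}, Neufeld \cite{Ne}, and Maejima and Sakuma \cite{MS23,MS26}. For a fixed finite family of bounded variables, Mai and Speicher \cite{MaS} and Banna and Mai \cite{BM} estimated Cauchy transforms. Closest to our problem is the method of free Stein kernels of Fathi and Nelson \cite{FN}, C\'ebron \cite{Ce}, and C\'ebron, Fathi and Mai \cite{CFM}. It gives the rate $n^{-1/2}$ in the quadratic Wasserstein distance of Biane and Voiculescu \cite{BV}, with a constant that grows with the number of variables. We treat arbitrary, possibly infinite, classes of functions, and all norms from $L^2$ to the operator norm. Our starting point is the following estimate, which was proved by truncation.

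\begin{prop}[Theorem 3.1 in \cite{MS23}]\label{MS}
Let $\mu_1,\dots,\mu_n$ be centered probability measures on $\R$ whose variances have the sum $B_n^2\in(0,\infty)$, and put
$$
\Lambda_n=\frac1{B_n^2}\sumn\int_{|x|>B_n}x^2\mu_j(dx),\qquad
\ell_n=\frac1{B_n^3}\sumn\int_{|x|\le B_n}|x|^3\mu_j(dx).
$$
The Kolmogorov distance between $\mu_1\boxplus\cdots\boxplus\mu_n$, rescaled to variance one, and the standard semicircle distribution is at most $C(\Lambda_n+\ell_n)^{1/2}$.
\end{prop}

The square root was removed in \cite{MS26}. We look for the quantity that replaces the Lindeberg ratio $\Lambda_n$ when a whole class of functions has to be truncated at once.

The setting is as follows. Let $P_1,\dots,P_n$ be probability measures on a measurable space $\Omega$, and let $P=\frac1n\sum_jP_j$. We write $P_jf=\int f\,dP_j$, and we call $f$ \emph{centered} if $P_jf=0$ for all $j$. Unless stated otherwise, functions on $\Omega$ are real and their norms refer to $P$. A \emph{coupling} consists of a tracial von Neumann algebra $(\cM,\tau)$ together with
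\begin{itemize}
\item trace-preserving unital $*$-homomorphisms $\pi_j:L^\infty(P_j;\mathbb C)\to\cM$, $1\le j\le n$, with freely independent ranges;
\item a \emph{semicircular process} $W$ on $L^2(P)$, that is, a linear map into $\cM$ which sends orthonormal systems to free families of standard semicircular elements.
\end{itemize}
The maps $\pi_j$ extend to the $L^p$-spaces. The \emph{free empirical process} is
$$
G(f)=\frac1{\sqrt n}\sumn\big(\pi_j(f)-P_jf\big).
$$
Let $2\le p\le\infty$ and let $\cF$ be a nonempty class of centered functions which is bounded in $L^p(P)$. Our object is
$$
\rho_{n,p}(\cF)=\inf_{\text{couplings}}\ \sup_{f\in\cF}\|G(f)-W(f)\|_p .
$$
The supremum stands outside the norm. The strongest case, and the one to be compared with the classical theory, is that of the operator norm $p=\infty$.

For $t\ge1$, let $\cE_t$ be the set of linear subspaces $E\subset L^\infty(P)$ such that
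\begin{equation}\label{Nik}
\|g\|_\infty\le\sqrt t\,\|g\|_2\qquad\text{for all }g\in E.
\end{equation}
Condition \eqref{Nik} is familiar from least squares approximation \cite{CDL}. Put
$$
\|g\|_{t,p}=\max\big\{\|g\|_2,\ t^{1/p-1/2}\|g\|_p\big\},
$$
and define the \emph{widths} of $\cF$ by
$$
w_{t,p}(\cF)=\inf_{E\in\cE_t}\ \sup_{f\in\cF}\ \inf_{g\in E}\|f-g\|_{t,p}\quad(t\ge1),
\qquad w_{0,p}(\cF)=\sup_{f\in\cF}\|f\|_p .
$$
They are nonincreasing in $t$. The letters $C$ and $c$ stand for positive constants, which are absolute in Sections 2--4, and $a\asymp b$ means $cb\le a\le Cb$.

Our main result is that, for all such $p$ and $\cF$,
\begin{equation}\label{main}
\frac13\,w_{16n,p}(\cF)\ \le\ \rho_{n,p}(\cF)\ \le\ C\Big(\frac1n\sum_{k=0}^nw_{k,p}(\cF)^2\Big)^{1/2}.
\end{equation}
For a single function and $p=2$, the right side is bounded by the expression in Proposition~\ref{MS}; see Remark~\ref{single}. The two sides have the same order when $w_{k,p}\asymp k^{-\alpha}$ with $0<\alpha<1/2$. For faster decay they may differ, and the widths alone need not determine the rate; see Remark~\ref{limits}.

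Section 2 contains the lower bound. In Section 3 we reduce the construction of a coupling to that of an isometric matrix, and in Section 4 we construct this matrix and prove the upper bound. Section 5 deals with identically distributed summands. There we show that total boundedness in $L^2$, with no condition on the growth of the entropy, is necessary and sufficient for $\rho_{n,p}(\cF)\to0$, and we determine the rates for several standard classes.

\section{An estimate from below for an arbitrary class}

We begin with some properties of the spaces $E\in\cE_t$. If $e_1,\dots,e_m\in E$ are orthonormal, then \eqref{Nik}, applied to a countable dense set of their linear combinations, gives
\begin{equation}\label{Chr}
e_1^2+\dots+e_m^2\le t\qquad P\text{-a.e.}
\end{equation}
Hence $\dim E\le t$. Conversely, \eqref{Chr} for an orthonormal basis implies \eqref{Nik}. By H\"older's inequality, $\|g\|_{t,p}\le\|g\|_{t,\infty}$, so $\|g\|_{t,p}=\|g\|_2$ on $E$. If $\Pi$ is the orthogonal projection onto $E$, then $f-\Pi f=(f-g)-\Pi(f-g)$ for $g\in E$, and therefore
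\begin{equation}\label{proj}
\|f-\Pi f\|_{t,p}\le2\inf_{g\in E}\|f-g\|_{t,p}.
\end{equation}
We shall use the Riesz--Thorin theorem for noncommutative $L^p$-spaces; see \cite{PX}.

\begin{thm}\label{lower}
Let $2\le p\le\infty$ and let $\cF$ be a class of centered functions bounded in $L^p(P)$. Then
$$
w_{16n,p}(\cF)\le3\rho_{n,p}(\cF).
$$
\end{thm}

\begin{proof}
Take a coupling and let $\rho=\sup_{f\in\cF}\|G(f)-W(f)\|_p$. By freeness,
$$
\|G(g)\|_2^2=\|g\|_2^2-\frac1n\sumn(P_jg)^2 .
$$
Thus $G:L^2(P)\to L^2(\cM)$ is a contraction which preserves the norm of every $f\in\cF$, and so $G^*Gf=f$ for such $f$. Also $\|G(g)\|_1\le2\sqrt n\|g\|_1$. Interpolation and duality give
\begin{equation}\label{adj}
\|G^*a\|_{4n,p}\le\|a\|_p\qquad\text{for self-adjoint }a\in L^p(\cM).
\end{equation}

Let $T=G^*W$, a contraction on $L^2(P)$. Since $\tau(W(g))=0$ and $\|W(g)\|_\infty=2\|g\|_2$,
$$
|\langle Tg,g'\rangle|=\frac1{\sqrt n}\Big|\sumn\tau\big(W(g)\pi_j(g')\big)\Big|\le2\sqrt n\,\|g\|_2\|g'\|_1 .
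$$
Hence
\begin{equation}\label{T}
\|Tg\|_\infty\le2\sqrt n\,\|g\|_2\quad\text{and}\quad\|Tg\|_{4n,p}\le\|g\|_2 .
\end{equation}
For $f\in\cF$ we have $f-Tf=G^*(G(f)-W(f))$, so that $\|f-Tf\|_{4n,p}\le\rho$ by \eqref{adj}.

Let $\Pi$ be the spectral projection of $(I-T)^*(I-T)$ for $[0,\frac14]$, and let $E$ be the range of $T\Pi$. If $g=\Pi g$, then $\|g-Tg\|_2\le\frac12\|g\|_2$, so $\|g\|_2\le2\|Tg\|_2$. By \eqref{T}, $E\in\cE_{16n}$. For $f\in\cF$, the spectral theorem gives $\|f-\Pi f\|_2\le2\|f-Tf\|_2\le2\rho$. Consequently
$$
\|f-T\Pi f\|_{16n,p}\le\|f-Tf\|_{4n,p}+\|T(f-\Pi f)\|_{4n,p}\le3\rho .\qedhere
$$
\end{proof}

\section{A coupling obtained from an isometry}

We write $G$ as a martingale and then orthonormalize its increments. In classical probability theory, couplings of this kind were used by Eldan, Mikulincer and Zhai \cite{EMZ}. Our martingale comes from a discrete form of Voiculescu's liberation process \cite{V99}, and its covariance is the explicit Stein kernel of \cite{CFM}.

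Let $\cN$ be a tracial von Neumann algebra and let $\cB=\cN\bar\otimes\cN^{\rm op}$, with the trace $\tau\otimes\tau$. For columns $u,v\in\cB^r$ put $v^*u=\sum_iv_i^*u_i$ and $\|u\|_p=\|(u^*u)^{1/2}\|_p$. These norms interpolate, since the columns form a corner of $M_r(\cB)$. Shorter columns are completed with zeros when necessary.

The map $a\otimes b\mapsto b^*\otimes a^*$ extends to an antilinear $*$-automorphism of $\cB$. We call an element of $\cB$ \emph{real} if it is fixed by this map, and a matrix over $\cB$ real if its entries are. Products, adjoints, inverses and positive square roots of real matrices are real.

Let $s_1,\dots,s_r$ be a free family of standard semicircular elements, free from $\cN$. The formula
$$
s(u)=\sum_{i=1}^rb_is_ia_i\qquad\text{for }u=(a_i\otimes b_i)_{i\le r}
$$
extends to a linear map on $\cB^r$ which is isometric for the $L^2$-norms. If $u$ is real, $s(u)$ is self-adjoint.

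\begin{lem}\label{rot}
If $u^1,\dots,u^m$ are real columns with $(u^k)^*u^l=\delta_{kl}1$, then $s(u^1),\dots,s(u^m)$ is a free family of standard semicircular elements, free from $\cN$.
\end{lem}

\begin{proof}
Let $\Ex$ be the conditional expectation onto $\cN$. A self-adjoint family is called $\cN$-valued semicircular if its $\cN$-valued free cumulants of order other than two vanish. We use the following facts from \cite{Sp98,Sh}. The joint distribution of such a family with $\cN$ is determined by its covariances $b\mapsto\Ex(xby)$. Each member satisfies $\|x\|_\infty\le2\|\Ex x^2\|_\infty^{1/2}$. The family $(s_i)$ is of this kind, with $\Ex(s_kbs_l)=\delta_{kl}\tau(b)$.

Since $b\,s(u)\,a=s(u(a\otimes b))$ for $a,b\in\cN$, we have, for real $u,v$,
\begin{equation}\label{cov}
\tau\big(s(v)\,b\,s(u)\,a\big)=(\tau\otimes\tau)\big(v^*u\,(a\otimes b)\big).
\end{equation}
For real columns with entries in the algebraic tensor product, the $s(u)$ form an $\cN$-valued semicircular family, by the bimodule property of cumulants. Taking $b=1$ and $a\ge0$ in \eqref{cov} gives $\|\Ex s(u)^2\|_\infty\le\|u\|_\infty^2$, so $\|s(u)\|_\infty\le2\|u\|_\infty$. By Kaplansky's density theorem, every real column is an $L^2$-limit of a bounded sequence of such columns. Cumulants are continuous under bounded $L^2$-convergence, so all the $s(u)$ with $u$ real are bounded and form an $\cN$-valued semicircular family. By \eqref{cov}, $\Ex(s(u^k)b\,s(u^l))=\delta_{kl}\tau(b)$, and the assertion follows.
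\end{proof}

From now on, $\cN$ is the free product of the algebras $L^\infty(P_j;\mathbb C)$, and $g^{(j)}$ is the copy of $g$ in the $j$th factor. For $g\in L^\infty(P)$ define the real column
$$
\partial g=\Big(\frac{\ii}{\sqrt{2n}}\big(g^{(j)}\otimes1-1\otimes g^{(j)}\big)\Big)_{j\le n}\in\cB^n .
$$

\begin{prop}\label{couple}
Let $H$ be an $m$-dimensional subspace of $L^2(P)$, identified with $\R^m$ by an orthonormal basis. Let $U$ be a real $r\times m$ matrix over $\cB$ with $r\ge n$ and $U^*U=I$. Then there is a coupling such that
$$
\|G(g)-W(h)\|_p\le4\|\partial g-Uh\|_p
$$
for all $g\in L^\infty(P)$, $h\in H$ and $2\le p\le\infty$.
\end{prop}

\begin{proof}
Let $0<\ep<1$ and $K=\lceil\ep^{-2}\rceil$. Adjoin freely to $\cN$ a free family of standard semicircular elements $s_{k,i}$, $1\le k\le K$, $1\le i\le r+1$. Let $\cM_k$ be generated by $\cN$ and the $s_{l,i}$ with $l\le k$. For $j\le n$, put
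$$
\pi_{0,j}(g)=g^{(j)},\qquad
\pi_{k,j}(g)=e^{\ii\sqrt\ep s_{k,j}}\,\pi_{k-1,j}(g)\,e^{-\ii\sqrt\ep s_{k,j}} .
$$
The range of $\pi_{k,j}$ lies in the algebra generated by the $j$th factor of $\cN$ and $s_{1,j},\dots,s_{k,j}$. For fixed $k$ these ranges are therefore free, and the $\pi_{k,j}$ define a trace-preserving embedding $\theta_k:\cN\to\cM_k$. Let $G_k$ be the corresponding free empirical process.

For $u\in\cB^{r+1}$, let $S_k(u)=s((\theta_{k-1}\otimes\theta_{k-1})u)$, where $s(\cdot)$ is formed with the algebra $\cM_{k-1}$ and the family $(s_{k,i})_i$. Put
$$
a_k=\sqrt{2\ep}\,(1-\ep)^{K-k},\qquad
\sigma^2=\sum_{k=1}^Ka_k^2,\qquad
S(u)=\sum_{k=1}^Ka_kS_k(u).
$$
Then $\sigma\to1$ as $\ep\to0$. By Lemma~\ref{rot}, $h\mapsto S_k(Uh)$ is a semicircular process on $H$ which lies in $\cM_k$ and is free from $\cM_{k-1}$. Hence $W_\ep(h)=\sigma^{-1}S(Uh)$ is a semicircular process on $H$.

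We claim that, for all $u\in\cB^r$,
\begin{equation}\label{BDG}
\|S(u)\|_p\le4\sigma\|u\|_p .
\end{equation}
For $p=\infty$ this is a form of the Burkholder--Gundy inequality of Biane and Speicher \cite{BS}; we prove it by a device of Maurey (see \cite{EL}). Let $u$ be real with $\|u\|_\infty\le1$, and append to it the entry $\pm(1-u^*u)^{1/2}$. The resulting real columns satisfy $(u^\pm)^*u^\pm=1$. As before, $S(u^+)$ and $S(u^-)$ are semicircular with variance $\sigma^2$, so their average $S(u)$ has norm at most $2\sigma$. A general column is $u'+\ii u''$ with $u',u''$ real and of no larger norm. This gives \eqref{BDG} for $p=\infty$. The $S_k(u)$ are martingale differences, so $\|S(u)\|_2=\sigma\|u\|_2$. Interpolation proves the claim.

Next we compare $G_K(g)$ with $S(\partial g)$. Let $x=\pi_{k-1,j}(g)-P_jg$ and $s=s_{k,j}$. In operator norm,
$$
e^{\ii\sqrt\ep s}xe^{-\ii\sqrt\ep s}=x+\ii\sqrt\ep\,(sx-xs)-\frac\ep2(s^2x-2sxs+xs^2)+O(\ep^{3/2}).
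$$
Since $\tau(x)=0$, the conditional expectation of $s^2x-2sxs+xs^2$ onto $\cM_{k-1}$ is $2x$. Summing over $j$, we get
$$
G_k(g)=(1-\ep)G_{k-1}(g)+\sqrt{2\ep}\,S_k(\partial g)+\ep Z_k+O(\ep^{3/2}),
$$
where the $Z_k$ are martingale differences of norm $O(1)$. The implied constants depend on $n$ and $g$, but not on $k$ or $\ep$. Iteration and the orthogonality of the $Z_k$ yield
\begin{equation}\label{Euler}
\|G_K(g)-S(\partial g)\|_2\le(1-\ep)^K\|g\|_2+O(\sqrt\ep)\longrightarrow0\qquad(\ep\to0).
\end{equation}

Finally, form a tracial ultraproduct of the algebras $\cM_K$ along a sequence $\ep\to0$. The $\pi_{K,j}$ define embeddings $\pi_j$ with free ranges, and the $W_\ep$ define a semicircular process $W$ on $H$. By \eqref{Euler} and $\sigma\to1$, the element $G(g)-W(h)$ is represented by the bounded sequence $S(\partial g-Uh)$. The required inequality follows from \eqref{BDG}. We extend $W$ to $L^2(P)$ by adjoining freely a semicircular process on $H^\perp$.
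\end{proof}

\section{An estimate from above for an arbitrary class}

Let $\tP=\frac1n\sum_jP_j\otimes P_j$. Both marginals of this measure on $\Omega^2$ are $P$. A bounded measurable $z:\Omega^2\to\mathbb C$ defines an element $z^{(j)}$ of $L^\infty(P_j\otimes P_j;\mathbb C)\subset\cB$, which is real if $z$ is real-valued and symmetric. Put
$$
[z]=\frac1n\sumn z^{(j)}-\tP z .
$$
We apply this notation entrywise to vectors and matrices. For a vector-valued $z$, let $\|z\|_{n,p}$ be the norm, relative to $\tP$, of its Euclidean length $|z|$. The first inequality in the next lemma is the free Rosenthal inequality \cite{JPX}, and the second is a variant of it.

\begin{lem}\label{Ros}
Let $2\le p\le\infty$. For $g\in L^p(P)$ and bounded $z:\Omega^2\to\mathbb C^m$,
$$
\|G(g)\|_p\le C\|g\|_{n,p},\qquad\sqrt n\,\|[z]\|_p\le C\|z\|_{n,p}.
$$
\end{lem}

\begin{proof}
For $p=2$, the centered summands are orthogonal in both cases. For $p=\infty$ we use Voiculescu's inequality with operator coefficients \cite[Section 7]{Ju}: if $\mathcal A_j$ are free subalgebras, $\mathcal D$ is a von Neumann algebra, $\Ex={\rm id}\otimes\tau$, and $a_j\in\mathcal D\bar\otimes\mathcal A_j$ satisfy $\Ex a_j=0$, then
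\begin{equation}\label{Voi}
\Big\|\sum_ja_j\Big\|\le\max_j\|a_j\|+\Big\|\sum_j\Ex a_j^*a_j\Big\|^{1/2}+\Big\|\sum_j\Ex a_ja_j^*\Big\|^{1/2}.
\end{equation}
This gives $\|G(g)\|_\infty\le4\|g\|_{n,\infty}$ at once.

For the second inequality, regard $z$ as a square matrix with one nonzero column. Put $L=\|z\|_\infty$ and $v^2=n\tP|z|^2$, and let $\Ex_1,\Ex_2$ apply the trace to the first and second factor of $\cB$. Let $b_j$ stand for $\Ex_2(z^{(j)*}z^{(j)})$, or for $\Ex_2(z^{(j)}z^{(j)*})$. In either case $0\le b_j\le L^2$ and $\|\sum_j\Ex_1b_j\|\le v^2$. Applying \eqref{Voi} to $b_j-\Ex_1b_j$, we find
$$
\Big\|\sum_jb_j\Big\|\le v^2+L^2+2Lv=(v+L)^2 .
$$
Now apply \eqref{Voi} to $z^{(j)}-\Ex_2z^{(j)}$ in the second factor, with $\mathcal D=M_m(\cN)$, and to $\Ex_2z^{(j)}-\Ex_1\Ex_2z^{(j)}$ in the first factor, with $\mathcal D=M_m(\mathbb C)$. We obtain
$$
n\|[z]\|_\infty\le\big(2L+2(v+L)\big)+(2L+2v)\le10\sqrt n\,\|z\|_{n,\infty}.
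$$

Let $2<p<\infty$ and $\|z\|_{n,p}=1$. The set $B=\{|z|>\sqrt n\}$ has $\tP(B)\le1/n$. Since $\|z1_{B^c}\|_{n,\infty}\le1$, the case $p=\infty$ applies to $z1_{B^c}$. For functions $y$ supported in $B$ we have $\|y\|_{n,\infty}=n^{-1/2}\|y\|_\infty$. Interpolation among such functions gives $\sqrt n\|[y]\|_p\le Cn^{1/p-1/2}\|y\|_p$, which we apply to $y=z1_B$. The same argument works for $G$.
\end{proof}

The next lemma serves as a triangular truncation for subspaces which are not nested.

\begin{lem}\label{lyap}
Let $d_0,\dots,d_J\in\R^m$ satisfy $|d_l|\le3\cdot2^{l/2}$, and let $\psi=\sum_ld_l$. There is a matrix $A\in M_m(\R)$ such that
$$
A+A^{\sf T}=\psi\psi^{\sf T}\qquad\text{and}\qquad|Ah|^2\le C\sum_{l=0}^J2^l\langle d_l,h\rangle^2\quad(h\in\R^m).
$$
It can be chosen as a Borel function of $(d_l)$ which is unchanged when $(d_l)$ is replaced by $(-d_l)$.
\end{lem}

\begin{proof}
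Let $R=(\sum_l2^ld_ld_l^{\sf T})^{1/2}$. Its range contains $\psi$, so the integral
$$
Y=\int_0^\infty e^{-tR}\psi\psi^{\sf T}e^{-tR}\,dt
$$
converges, and $YR+RY=\psi\psi^{\sf T}$. Put $A=YR$. Since $|Rh|^2=\sum_l2^l\langle d_l,h\rangle^2$, it only remains to show that $\|Y\|\le C$.

For $k\in\mathbb Z$, let $Q_k$ be the spectral projection of $R$ for $[2^k,2^{k+1})$. If $v$ is a unit vector in the range of $Q_k$, then
$$
|\langle\psi,v\rangle|\le\sum_{l\le k}|d_l|+\Big(\sum_{l>k}2^{-l}\Big)^{1/2}|Rv|\le C2^{k/2}.
$$
Thus $|Q_k\psi|\le C2^{k/2}$. For every $v\in\R^m$, it follows that
$$
0\le\langle Yv,v\rangle\le\int_0^\infty\Big(\sum_ke^{-t2^k}|Q_k\psi||Q_kv|\Big)^2dt
\le C\sum_{k,l}\frac{2^{(k+l)/2}}{2^k+2^l}|Q_kv||Q_lv|\le C|v|^2,
$$
because the last fraction is at most $2^{-|k-l|/2}$.
\end{proof}

\begin{thm}\label{upper}
Let $2^J\le n<2^{J+1}$. For $0\le l\le J$, let $\Pi_l$ be the orthogonal projection onto a space $E_l\in\cE_{2^l}$, and put $\Pi_{-1}=0$. There is a coupling such that, for all $2\le p\le\infty$ and all centered $f\in L^p(P)$,
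\begin{equation}\label{each}
\|G(f)-W(f)\|_p^2\le\frac Cn\sum_{l=-1}^J2^l\|f-\Pi_lf\|_{n,p}^2 .
\end{equation}
Consequently, every class $\cF$ of centered functions bounded in $L^p(P)$ satisfies
$$
\rho_{n,p}(\cF)\le C\Big(\frac1n\sum_{k=0}^nw_{k,p}(\cF)^2\Big)^{1/2}.
$$
\end{thm}

\begin{proof}
We first construct an isometry. Identify $H=E_0+\dots+E_J$ with $\R^m$ by an orthonormal basis. By \eqref{Chr}, there are measurable maps $\phi_l:\Omega\to\R^m$ with
$$
\langle\phi_l(x),h\rangle=(\Pi_lh)(x)\quad\text{a.e.},\qquad|\phi_l(x)|\le2^{l/2}.
$$
Put $\psi_l(x,y)=(\phi_l(x)-\phi_l(y))/\sqrt2$, $\psi_{-1}=0$, $d_l=\psi_l-\psi_{l-1}$ and $\psi=\psi_J$. Then $|d_l|\le3\cdot2^{l/2}$. Lemma~\ref{lyap}, applied at each point of $\Omega^2$, gives a bounded measurable matrix function $A$ with $A(x,y)=A(y,x)$. Hence $D=[A]$ is a real $m\times m$ matrix over $\cB$, and
$$
D+D^*=[\psi\psi^{\sf T}].
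$$

For $h\in H$ we have
\begin{equation}\label{M}
|h|^2-\tP\langle\psi,h\rangle^2=\|h-\Pi_Jh\|_2^2+\frac1n\sumn(P_j\Pi_Jh)^2\ge0 .
\end{equation}
So the scalar matrix $M=(I-\tP\psi\psi^{\sf T})^{1/2}$ is defined, and \eqref{M} equals $|Mh|^2$. Let $V$ be the real $n\times m$ matrix over $\cB$ given by $Vh=\partial\Pi_Jh$. By the definition of $\partial$, we have $V^*V=\frac1n\sum_j(\psi\psi^{\sf T})^{(j)}$, and therefore
\begin{equation}\label{Gram}
V^*V+M^2=I+D+D^* .
\end{equation}
In particular $(I+D)+(I+D)^*\ge I$, so $I+D$ is invertible. Define
$$
U=\begin{pmatrix}V\\ M\\ D\end{pmatrix}(I+D)^{-1}.
$$
By \eqref{Gram}, $V^*V+M^2+D^*D=(I+D)^*(I+D)$. Thus $U$ is real and $U^*U=I$. We use the coupling which Proposition~\ref{couple} associates with $U$. The column $Uh+UDh$ consists of the blocks $Vh$, $Mh$ and $Dh$, and $\|UDh\|_p=\|Dh\|_p$. Hence
\begin{equation}\label{err}
\|\partial\Pi_Jh-Uh\|_p\le|Mh|+2\|Dh\|_p .
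\end{equation}

Now let $f\in L^p(P)$ be centered, let $h$ be its orthogonal projection onto $H$, and put $r_l=\|f-\Pi_lf\|_{n,p}$. Then $\Pi_lh=\Pi_lf$, and both $\|f-h\|_2$ and $\|h-\Pi_Jh\|_2$ are at most $r_J$. Since $P_j\Pi_Jh=-P_j(f-\Pi_Jf)$, formula \eqref{M} gives $|Mh|^2\le2r_J^2$.

To estimate $Dh=[Ah]$, put $f_l=\Pi_lf-\Pi_{l-1}f$. Then $\langle d_l(x,y),h\rangle=(f_l(x)-f_l(y))/\sqrt2$, so
$$
\|\langle d_l,h\rangle\|_{n,p}\le\sqrt2\,\|f_l\|_{n,p}\le\sqrt2\,(r_l+r_{l-1}).
$$
Lemmas~\ref{Ros} and~\ref{lyap} and the triangle inequalities in $L^1$ and $L^{p/2}$ give
$$
\|Dh\|_p^2\le\frac Cn\|Ah\|_{n,p}^2\le\frac Cn\sum_{l=0}^J2^l\|\langle d_l,h\rangle\|_{n,p}^2\le\frac Cn\sum_{l=-1}^J2^lr_l^2 .
$$
By Lemma~\ref{Ros}, Proposition~\ref{couple} and \eqref{err},
\begin{align*}
\|G(f)-W(f)\|_p&\le\|G(f-\Pi_Jf)\|_p+\|G(\Pi_Jh)-W(h)\|_p+\|W(h-f)\|_p\\
&\le Cr_J+8\|Dh\|_p .
\end{align*}
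Since $2^J>n/2$, this proves \eqref{each}.

For the last assertion, let $\eta>0$. By \eqref{proj} and $2^l\le n$, we can choose $E_l$ so that $r_l\le2w_{2^l,p}(\cF)+\eta$ for all $f\in\cF$. Also $r_{-1}\le w_{0,p}(\cF)$. By monotonicity, $\sum_{l=0}^J2^lw_{2^l,p}^2\le2\sum_{k=1}^nw_{k,p}^2$. Letting $\eta\to0$ finishes the proof.
\end{proof}

\begin{rem}\label{single}
In the setting of Proposition~\ref{MS}, take $\Omega=\{1,\dots,n\}\times\R$, $P_j=\delta_j\otimes\mu_j$ and $f(j,x)=\sqrt n\,x/B_n$. Then $\|f\|_2=1$ and $G(f)$ is the normalized free sum. Let $\lambda_t=P(f^21_{\{f^2>t/2\}})$. If $\lambda_t\le1/2$, the truncated function $f1_{\{f^2\le t/2\}}$ spans a member of $\cE_t$. Hence $w_{t,2}(\{f\})^2\le2\lambda_t$ for all $t\ge1$, and also $w_{0,2}(\{f\})^2=1\le2\lambda_1$. Theorem~\ref{upper} gives
$$
\rho_{n,2}(\{f\})^2\le C\,P\big(f^2\min\{f^2/n,1\}\big)\le C(\Lambda_n+\ell_n).
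$$
This is the bound of Proposition~\ref{MS} for the quadratic Wasserstein distance.
\end{rem}

\section{The free Donsker theorem and exact rates of convergence}

In this section $P_1=\dots=P_n=P$ does not depend on $n$, and so neither do the widths. For a class $\cC$ of measurable sets, $\rho_{n,p}(\cC)$ and $w_{t,p}(\cC)$ refer to the functions $1_A-P(A)$, $A\in\cC$. Constants may now depend on the parameters $d$, $s$ and $\alpha$.

\begin{thm}[Free Donsker theorem]\label{Donsker}
Let $2\le p\le\infty$ and let $\cF$ be a class of centered functions bounded in $L^p(P)$.
\begin{itemize}
\item[\rm(i)] $\rho_{n,p}(\cF)\to0$ if and only if $\cF$ is totally bounded in $L^2(P)$.
\item[\rm(ii)] Let $0<\alpha<1/2$. Then $\rho_{n,p}(\cF)=O(n^{-\alpha})$ if and only if $w_{n,p}(\cF)=O(n^{-\alpha})$. If $w_{n,p}(\cF)\asymp n^{-\alpha}$, then $\rho_{n,p}(\cF)\asymp n^{-\alpha}$. Here the implied constants depend on $\cF$.
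\end{itemize}
\end{thm}

\begin{proof}
Part (ii) is immediate from \eqref{main}. It also follows from \eqref{main} that $\rho_{n,p}\to0$ if and only if $w_{t,p}\to0$. If $w_{t,p}\to0$, then the bounded set $\cF$ lies arbitrarily close to finite-dimensional subspaces of $L^2$, so it is totally bounded.

Conversely, a totally bounded $\cF$ has, for each $\ep>0$, a finite $\ep$-net in $L^2$ consisting of bounded functions. Their span belongs to $\cE_t$ for large $t$, and their $L^p$-distances from the members of $\cF$ are bounded. Hence $\limsup_{t\to\infty}w_{t,p}\le\ep$.
\end{proof}

The classes in (ii) of the next theorem, and the class of all convex sets when $d\ge3$, do not satisfy the classical uniform central limit theorem \cite{Du}. Part (i) shows that the upper bound in \eqref{main} is attained in a case where the two bounds differ.

\begin{thm}\label{examples}
Let $P$ be the Lebesgue measure on $[0,1]^d$, and let $2\le p\le\infty$ and $n\ge2$.
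\begin{itemize}
\item[\rm(i)] If $d=1$ and $\cC=\{[0,u]:0\le u\le1\}$, then $\rho_{n,p}(\cC)\asymp(\log n/n)^{1/2}$.
\item[\rm(ii)] If $0<s\le1$, $s<d/2$, and $\cF$ consists of the centered functions with $|f(x)-f(y)|\le|x-y|^s$, then $\rho_{n,p}(\cF)\asymp n^{-s/d}$.
\item[\rm(iii)] Let $d\ge2$. If $\cC$ is a class of convex subsets of $[0,1]^d$ which contains all the sets $\{x\in[0,1]^d:\theta\cdot x>u\}$ with $\theta_d>0$, then $\rho_{n,p}(\cC)\asymp n^{-1/(2d)}$.
\end{itemize}
\end{thm}

\begin{proof}
It suffices to prove the upper bounds for $p=\infty$ and the lower bounds for $p=2$.

Let $\mathcal S_N$ be the space of functions which are constant on the cubes of the grid of mesh $1/N$. It contains the constants and belongs to $\cE_{N^d}$. In (ii), every $f$ is uniformly within $CN^{-s}$ of $\mathcal S_N$, so $w_{t,\infty}\le Ct^{-s/d}$. The boundary of a convex set meets at most $CN^{d-1}$ cubes. Its indicator is therefore approximated from $\mathcal S_N$ with $L^2$-error at most $CN^{-1/2}$ and uniform error at most $1$. So $w_{t,\infty}\le Ct^{-1/(2d)}$ in (i) and (iii). The three upper bounds follow from Theorem~\ref{upper}.

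For the lower bound in (ii), let $t\ge1$ be an integer, let $E\in\cE_t$, and let $N$ be the least integer with $N^d\ge2t+1$. The functions $cN^{-s}\cos(2\pi k\cdot x)$, $k\in\{1,\dots,N\}^d$, belong to $\cF$ and are orthogonal. As $\dim E\le t$, the average of their squared distances from $E$ is at least half of their common squared norm. Thus $w_{t,2}\ge ct^{-s/d}$, and Theorem~\ref{lower} applies.

For (iii), take the same $t,E,N$. Let $g\in\mathcal S_N$ be centered and extend it by zero to $\R^d$. For $|\theta|=1$, the function $u\mapsto\langle g,1_{\{\theta\cdot x>u\}}\rangle$ vanishes for $|u|>\sqrt d$, and its Fourier transform at $r$ has modulus $|\hat g(r\theta)|/(2\pi|r|)$. By Plancherel's theorem,
$$
\int_{|\theta|=1,\,\theta_d>0}\int_{-\sqrt d}^{\sqrt d}\langle g,1_{\{\theta\cdot x>u\}}\rangle^2\,du\,d\theta
=c\int_{\R^d}\frac{|\hat g(\xi)|^2}{|\xi|^{d+1}}\,d\xi\ge cN^{-d-1}\|g\|_2^2 .
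$$
For the last inequality, note that $\hat g$ is a trigonometric sum multiplied by $\prod_i\frac{\sin(\pi\xi_i/N)}{\pi\xi_i/N}$, so that the integral of $|\hat g|^2$ over $[-N/2,N/2]^d$ is at least $(2/\pi)^{2d}\|g\|_2^2$. There are orthonormal centered functions $g_1,\dots,g_t\in\mathcal S_N\cap E^\perp$, and ${\rm dist}(f,E)^2\ge\sum_i\langle f,g_i\rangle^2$. Averaging over $\theta$ and $u$ gives $w_{t,2}^2\ge ctN^{-d-1}\ge ct^{-1/d}$, and Theorem~\ref{lower} applies again.

The lower bound in (i) comes from third moments. Put $f_u=1_{[0,u]}-u$, take a coupling, and let $\rho=\sup_u\|G(f_u)-W(f_u)\|_2$. Extend $G$ and $W$ complex linearly and put $Z=G-W$. For $k\ne0$, write $G_k,W_k,Z_k$ for their values at $e_k(x)=e^{2\pi\ii kx}$. The operator norms of $G_k$ and $W_k$ are at most $C$. Since $\int_0^1f_u\,e^{2\pi\ii ku}du=-e_k/(2\pi\ii k)$, Bessel's inequality gives
\begin{equation}\label{Bessel}
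\sum_{k\ne0}k^{-2}\|Z_k\|_2^2\le4\pi^2\rho^2 .
\end{equation}
Let $N=\lceil\sqrt n\,\rceil$ and consider the cyclically symmetric trilinear form
$$
\Phi(X,X',X'')=\sum_{\substack{k+l+m=0\\0<|k|,|l|,|m|\le N}}\frac{\tau(X_kX'_lX''_m)}{\max\{|k|,|l|,|m|\}^2}.
$$
For these indices, $\tau(G_kG_lG_m)=n^{-1/2}$ and $\tau(W_kW_lW_m)=0$. Therefore
$$
\frac{c\log N}{\sqrt n}\le\Phi(G,G,G)=3\Phi(Z,W,W)+\Phi(Z,Z,G+2W).
$$
The products $W_lW_m$ with $l+m\ne0$ are orthonormal in $L^2(\cM)$, and $\sum_l\max\{|k|,|l|\}^{-4}\le C|k|^{-3}$. By \eqref{Bessel} and the Cauchy--Schwarz inequality,
\begin{align*}
|\Phi(Z,W,W)|&\le C\sum_{0<|k|\le N}|k|^{-3/2}\|Z_k\|_2\le C\rho\sqrt{\log N},\\
|\Phi(Z,Z,G+2W)|&\le C\Big(\sum_{0<|k|\le N}|k|^{-1}\|Z_k\|_2\Big)^2\le CN\rho^2 .
\end{align*}
One of these two bounds is at least $c\log N/\sqrt n$. In either case $\rho^2\ge c\log n/n$.
\end{proof}

The next bound holds for every $P$. Its proof follows the pattern of chaining and halving used for discrepancy by Matou\v sek \cite{Mat}.

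\begin{thm}\label{VC}
Let $\cC$ be a class of measurable sets of Vapnik--Chervonenkis dimension at most $d$, where $d\ge2$. Then
$$
\rho_{n,\infty}(\cC)\le Cn^{-1/(2d)},
$$
where $C$ depends only on $d$. This order is attained by some $\cC$ and $P$.
\end{thm}

\begin{proof}
The half-spaces in Theorem~\ref{examples}\,(iii) form a class of dimension $d$, which proves the last assertion. By Haussler's theorem \cite{Ha}, for every probability measure $Q$ and every $k\ge0$, the class $\cC'=\cC\cup\{\Omega\}$ has a $2^{-k}$-net in $L^1(Q)$ with at most $C2^{kd}$ members.

We first approximate on half of the space. Fix $Q$ and $t\ge1$; in this step norms and $\cE_t$ refer to $Q$. Let $2^{Ld}\le t<2^{(L+1)d}$. Passing from each net to a nearest member of the preceding one, we write every $A\in\cC'$ as
$$
1_A=v_0+\dots+v_L+r,\qquad\|r\|_2^2\le2^{-L},\quad|r|\le1 .
$$
Here $v_k$ belongs to a set $\mathcal V_k$, independent of $A$, of at most $C2^{kd}$ functions $v$ with $\|v\|_2^2\le2^{1-k}$. Put $\gamma_k^2=2^{L+(L-k)/2}$ and $\kappa=\sum_k\gamma_k^2\sum_{v\in\mathcal V_k}v^2$. Since $d\ge2$, we have $Q\kappa\le C2^{Ld}$. So $B=\{\kappa\le C_0t\}$ has $Q(B)\ge1/2$ for a suitable $C_0=C_0(d)\ge1$.

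Define $\Psi:\bigoplus_k\ell^2(\mathcal V_k)\to L^2(Q)$ by sending the basis vector of $v\in\mathcal V_k$ to $\gamma_kv1_B$. Then $\|\Psi a\|_\infty\le\sqrt{C_0t}\,|a|$. Let $E$ be the image under $\Psi$ of the spectral subspace of $\Psi^*\Psi$ for $[1,\infty)$, so that $E\in\cE_{C_0t}$. We have $(1_A-r)1_B=\Psi a$ with $|a|^2=\sum_k\gamma_k^{-2}\le C2^{-L}$. The component $a'$ of $a$ orthogonal to that spectral subspace satisfies $\|\Psi a'\|_2\le|a|$. Hence $g=\Psi(a-a')\in E$ vanishes outside $B$, and
\begin{equation}\label{half}
\|1_{A\cap B}-g\|_2^2\le Ct^{-1/d},\qquad\|1_{A\cap B}-g\|_\infty\le Ct^{1/2-1/(2d)} .
\end{equation}

Now put $\Omega_0=\Omega$ and $q_i=P(\Omega_i)$. As long as $tq_i\ge1$, apply the preceding step to $Q=P(\,\cdot\,|\Omega_i)$, with $tq_i$ in place of $t$. It gives $B_i\subset\Omega_i$ and a space $E_i$, and we put $\Omega_{i+1}=\Omega_i\setminus B_i$. Then $q_i\le2^{-i}$. Relative to $P$, each $E_i$ belongs to $\cE_{C_0t}$, and so does their sum, because the $B_i$ are disjoint. By \eqref{half}, this sum approximates each $1_A$, $A\in\cC'$, with uniform error at most $Ct^{1/2-1/(2d)}$ and with squared $L^2(P)$-error at most
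$$
C\sum_iq_i(tq_i)^{-1/d}+t^{-1}\le Ct^{-1/d}.
$$
Since $\Omega\in\cC'$, centering at most doubles the errors. Thus $w_{C_0t,\infty}(\cC)\le Ct^{-1/(2d)}$, and Theorem~\ref{upper} gives the result.
\end{proof}

Because Theorem~\ref{upper} allows different measures $P_j$, polynomial rates also hold for all partial sums simultaneously.

\begin{cor}
Let $2\le p\le\infty$ and $0<\alpha<1/2$, and let $\cF$ be a class of centered functions with $w_{k,p}(\cF)\le K(k+1)^{-\alpha}$ for all integers $k\ge0$. For every $n$, there are free copies $\pi_1,\dots,\pi_n$ of $L^\infty(P)$ and mutually free semicircular processes $W_1,\dots,W_n$, all in one tracial von Neumann algebra, such that
$$
\max_{k\le n}\ \sup_{f\in\cF}\Big\|\sum_{j=1}^k\big(\pi_j(f)-W_j(f)\big)\Big\|_p\le CKn^{1/2-\alpha}.
$$
\end{cor}

\begin{proof}
We may assume that $n$ is a power of $2$. Consider the measures $\delta_j\otimes P$ on $\{1,\dots,n\}\times\Omega$ and the class $\cF'=\{1_{[1,k]}\otimes f:k\le n,\ f\in\cF\}$. It suffices to show that $w_{t,p}(\cF')\le CKt^{-\alpha}$ for $t\ge1$, for then we apply Theorem~\ref{upper} and put $W_j(f)=\sqrt n\,W(1_{\{j\}}\otimes f)$.

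On $\{1,\dots,n\}$ with the uniform measure, let $H_0$ be the constants and let $H_l$ be the span of the $2^{l-1}$ Haar functions of level $l$, with $H_l=0$ if $2^l>n$. Write $1_{[1,k]}=\sum_lu_l$ with $u_l\in H_l$. Both $u_l$ and $\sum_{i\ge l}u_i$ are bounded by $1$ and vanish outside a set of measure at most $2^{1-l}$. Any such function $u$ satisfies
$$
\|u\otimes g\|_{t,p}\le2^{1-l/2}\|g\|_{t',p}\qquad\text{if }t'\ge1,\ t\ge2^lt'.
$$
Fix $1<\beta<1/(2\alpha)$. For an integer $L\ge0$, put $t_l=2^{\beta(L-l)}$ and $t=\sum_{l=0}^L2^lt_l\asymp2^{\beta L}$. For $l<L$, choose $E_l\in\cE_{t_l}$ which approximates $\cF$ within $2Kt_l^{-\alpha}$ in the norm $\|\cdot\|_{t_l,p}$. By \eqref{Chr}, $\bigoplus_{l<L}H_l\otimes E_l$ belongs to $\cE_t$. It approximates $\cF'$ within
$$
CK\sum_{l=0}^L2^{-l/2}t_l^{-\alpha}\le CK2^{-\alpha\beta L},
$$
where the term $l=L$ accounts for $\sum_{i\ge L}u_i\otimes f$. The other values of $t$ follow by monotonicity.
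\end{proof}

\begin{rem}\label{limits}
If $\cF=\{f\}$ with $f$ bounded and centered, the widths vanish for large $t$, and \eqref{main} gives only $\rho_{n,p}=O(n^{-1/2})$. This order is exact if $Pf^3\ne0$, since $\tau(G(f)^3)-\tau(W(f)^3)=n^{-1/2}Pf^3$. On the other hand, $\rho_{n,p}=0$ if $f$ has a semicircle distribution. So for very small classes the rate depends on more than the decay of the widths.
\end{rem}

\end{document}
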